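\documentclass{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage{geometry}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\Hl}{H_{\mathrm{loc}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\Large{\textbf{Minimum Circulating Power for the Implementation of Hamiltonian Interactions via Lossless Feedback}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An isolated feedback loop can implement any bilinear Hamiltonian interaction between two Linear Quantum Stochastic Systems (LQSSs). We determine the photon flux that must circulate in such an implementation, in the lossless, zero-delay model, allowing non-linear components and any number of channels. For two LQSSs, the least worst-case flux at a given mean number of quanta equals the largest interaction energy at that number, and a linear loop attains it. For finite-level systems on a connected graph, we implement every many-body Hamiltonian exactly, and give an exact duality formula for the infimum of the flux. When these systems are joined through a central static network, the infimum is within a factor of three of the maximal speed of the Hamiltonian in the quantum Wasserstein distance of order 1, taken with a reference system and modulo local terms.
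\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear Quantum Stochastic Systems (LQSSs) describe harmonic oscillators coupled linearly to travelling fields. Two of them may interact indirectly, by exchanging fields, or directly, through a Hamiltonian. Direct interactions are used in network synthesis \cite{NJD} and in coherent control \cite{ZJ}, but between separated devices they have to be produced from indirect ones. Grivopoulos and Petersen \cite{GP} showed that an isolated feedback loop does this for every bilinear interaction $x_A^{\top}Rx_B$, with $\lceil\frac12\Rank(R)\rceil$ channels in each direction.

Their construction has many free parameters. In particular, the couplings of the systems to the loop can be made as weak as we please, by tuning the loop close to resonance. Weak couplings, however, do not imply a weak field inside the loop. The photon flux of that field, which is the circulating power in units of the photon energy, sets the rate at which an imperfect loop leaks photons. It also sets the sensitivity of the Hamiltonian to phase drift. We therefore ask how far this flux can be lowered, and whether non-linear components help.

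In \cite{GGP}, the loop of \cite{GP} is extended to general Markovian (SLH) components, and sums of products of operators of two systems are implemented with scalar scattering. In \cite{KGTH}, loss-limited cooperativities are computed for several multi-pass geometries, and a looped coupling is demonstrated in \cite{Karg}. In \cite{NF}, particular protocols for a non-local gate over lossy connections are optimized. These works analyze given schemes. The noise inequality of \cite{KT} is a lower bound, but it concerns mediators that cannot create entanglement. We know of no published determination of the least flux over all feedback implementations of an interaction.

In this paper, we determine it within the lossless, zero-delay model of \cite{GP,GGP}, with no restriction on the number of channels. For a bilinear interaction between two LQSSs, the optimum at a given mean number of quanta is the largest interaction energy available at that number, see Theorem \ref{thm:bilinear}. A suitably tuned loop of the type in \cite{GP} attains it, so non-linear components give no improvement. For finite-level systems, we treat arbitrary many-body Hamiltonians on arbitrary connected graphs, and obtain an exact formula, see Theorem \ref{thm:duality}. For systems that scatter light supplied by a central static network, the formula is the maximal speed of the Hamiltonian in the Wasserstein distance of \cite{DMTL}, with a reference system and modulo local terms. Letting the systems emit and absorb gains at most a factor of three, see Theorem \ref{thm:star}. In that layout, the flux needed for a Boolean interaction between qubits is, up to multiplicative and additive constants, the quantum query complexity of the Boolean function. We also show that, for two $d$-level systems, operator-valued scattering can improve on scalar scattering by a factor of order $d$, and no more.

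The closest precedent for Theorem \ref{thm:duality} is the theorem of Belovs and Yolcu \cite{BY}, that the adversary bound equals Las Vegas query complexity. The field in our loops plays the part of their catalyst, see also \cite{BJY}, and we borrow their idea of obtaining a unitary from an equality of Gram matrices. Their input is an oracle with a classical label. Here, the inputs are quantum systems that the field may change, the target need not be diagonal, and the field is confined to a graph. Wasserstein speeds were used in \cite{LBKJL} to bound circuit costs from below. Theorem \ref{thm:star} gives a cost for which such a bound is exact.

Section \ref{sec:background} describes the model. Sections \ref{sec:bilinear} and \ref{sec:manybody} treat LQSSs and finite-level systems, respectively. Section \ref{sec:examples} works out three examples.

\section{Background Material}
\label{sec:background}

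\subsection{Notation and terminology}

\begin{enumerate}
\item We set $\hbar=1$. For an operator $X$, $\re X=\frac12(X+X^{\dag})$ and $\im X=\frac{1}{2\imath}(X-X^{\dag})$. The operator, trace, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. The mean of $X$ in a state $\rho$ is $\langle X\rangle_{\rho}$.
\item A column $F$ of $m$ operators on $\hh$ is regarded as a map from $\hh$ to $\mathbb{C}^m\otimes\hh$. Operators on $\hh$ multiply it entry by entry, so that $F^{\dag}XF=\sum_jF_j^{\dag}XF_j$ and $[X,F]=XF-FX$.
\item If $\hh=\bigotimes_v\hh_v$, then $\Alg_v$ is the algebra of operators that act only on $\hh_v$. Its commutant $\Alg_v'$ consists of the operators that act trivially on $\hh_v$. A \emph{local} Hamiltonian is a sum $\Hl=\sum_vH_v$ of self-adjoint $H_v\in\Alg_v$. When a reference system $\mathbb{C}^k$ is adjoined, operators on $\hh$ are extended by the identity.
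\item Let $\mathbb{J}_{2k}=\bigl(\begin{smallmatrix}0&I_k\\-I_k&0\end{smallmatrix}\bigr)$. The variables $x=\bigl(\begin{smallmatrix}q\\p\end{smallmatrix}\bigr)$ of a LQSS satisfy $[x,x^{\top}]=\imath\mathbb{J}$. The \emph{complex amplitude} of a vector of quadratures $\bigl(\begin{smallmatrix}a_1\\a_2\end{smallmatrix}\bigr)$ is $(a_1+\imath a_2)/\sqrt2$.
\end{enumerate}

\subsection{Isolated Feedback Networks}

A \emph{layout} is a finite connected simple graph with node set $V$, $|V|\geq2$, whose edges have positive lengths. Each edge $\{u,v\}$ provides two \emph{lines}, $e=(u,v)$ from $u$ to $v$, and its reverse, both of length $\ell_e$. Node $v$ holds a system with Hilbert space $\hh_v$. A node with $\hh_v=\mathbb{C}$ is a static network, possibly with a coherent drive.

A \emph{network} on the layout assigns finitely many field channels to each line, so that every node has as many inputs as outputs. It also assigns SLH parameters $(S_v,L_v,H_v)$ to every node. The scattering matrix $S_v$ is unitary, $L_v$ is a column of coupling operators, $H_v$ is self-adjoint, and all entries act on $\hh_v$ only. We call $v$ a \emph{source} if $L_v\neq0$. The scattering is \emph{scalar} if the entries of every $S_v$ are numbers.

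Labelling channels by their lines, we assemble the $S_v$ into a unitary $S$, and the $L_v$ into a column $L$. The network is \emph{well-posed} if $I-S$ has a bounded inverse. In that case, unitarity gives $(I-S)^{-1}=\frac12I+\imath Z$, with $Z$ self-adjoint. The feedback reduction rule of \cite{GJ}, in the form \cite[Eq.~(34)]{GGP}, yields the Hamiltonian
\begin{equation}
H=\sum_vH_v+\im\big(L^{\dag}(I-S)^{-1}L\big)=\sum_vH_v+L^{\dag}ZL. \label{eq:H}
\end{equation}
A network \emph{implements} $H$ if it is well-posed and (\ref{eq:H}) holds. As in \cite{GP}, the $H_v$ are modifications of the self-Hamiltonians. The original dynamics and external ports of the systems are unaffected \cite[Section III]{GGP}, and we omit them.

For oscillators, $L_v$ and $H_v$ may be unbounded. We require them to be defined on the number states of $\hh_v$, and read (\ref{eq:H}), and (\ref{eq:N}) below, as identities of quadratic forms on the span $\mathcal{D}$ of products of number states. States are then finite mixtures of unit vectors in $\mathcal{D}$. Inequalities between quadratic polynomials in $x$ extend from $\mathcal{D}$ to all states of finite energy, by density.

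\subsection{Circulating Power}

The amplitudes of the fields in the lines form the column $F=(I-S)^{-1}L$. Let $F_e$ be its part on line $e$, and $U_v$, $Y_v$ its parts entering and leaving node $v$. The equation $F=SF+L$ says that $Y_v=S_vU_v+L_v$ for every $v$. We define the \emph{flux operator} by
\begin{equation}
N=\sum_e\ell_eF_e^{\dag}F_e=F^{\dag}\Lambda F, \label{eq:N}
\end{equation}
where the diagonal matrix $\Lambda$ assigns to each channel the length of its line.

This operator governs two imperfections, to first order. If a beam splitter taps off the fraction $\varepsilon\ell_e$ of the power in line $e$, the reduction rule gives the coupling operators $\sqrt{\varepsilon\Lambda}\,(I-S\sqrt{I-\varepsilon\Lambda})^{-1}L$ for the taps. Hence, photons are lost at the rate $\varepsilon\langle N\rangle_{\rho}+O(\varepsilon^2)$. If line $e$ acquires the phase $\phi\ell_e$, then $S$ is replaced by $Se^{\imath\phi\Lambda}$. Since $L^{\dag}(I-S)^{-1}S=-F^{\dag}$, we get $dH/d\phi=-N$ at $\phi=0$.

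When all lengths are 1, we have $N=L^{\dag}(\frac14I+Z^2)L$, and so
\begin{equation}
N\pm\Big(H-\sum_vH_v\Big)=L^{\dag}\big(\tfrac12I\pm Z\big)^2L\geq0. \label{eq:basic}
\end{equation}
The layout with two nodes $A$, $B$ and one edge of unit length will be called the \emph{loop}. On it, the choice $S_A=I$, $S_B=-I$, $H_A=H_B=0$ is well-posed, and gives $Y_A=\frac12(L_A+L_B)$ and $Y_B=\frac12(L_B-L_A)$. Thus,
\begin{equation}
H=\im(L_A^{\dag}L_B),\qquad N=\tfrac12\big(L_A^{\dag}L_A+L_B^{\dag}L_B\big). \label{eq:loop}
\end{equation}
If $L_A$ and $L_B$ are the complex amplitudes of $C_Ax_A$ and $C_Bx_B$, this is the model of \cite{GP} with static gain $\Sigma=-I$. That model also allows a symplectic $\Sigma$ that is not orthogonal, i.e.\ squeezers in the loop. We treat those linear loops separately in Theorem \ref{thm:bilinear}. We do not consider squeezers in loops with non-linear nodes.

\section{Bilinear Hamiltonian Interactions with Minimum Power}
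\label{sec:bilinear}

Let $A$ and $B$ be LQSSs with $n_A$ and $n_B$ modes, and let $H_{AB}=x_A^{\top}Rx_B$, with $R$ real. Put $\nu=n_A+n_B$, $x=\bigl(\begin{smallmatrix}x_A\\x_B\end{smallmatrix}\bigr)$, and $J=\diag(\mathbb{J}_{2n_A},\mathbb{J}_{2n_B})$. The number of quanta is $\hat n=\frac12(x^{\top}x-\nu)$, and the largest interaction energy with at most $E$ quanta on average is
\[ h(E)=\sup\{\langle H_{AB}\rangle_{\rho}:\langle\hat n\rangle_{\rho}\leq E\}. \]
For $c\geq\|R\|$, we define
\[ B_c=\begin{pmatrix}cI&-R\\-R^{\top}&cI\end{pmatrix}\geq0,\qquad \gamma(c)=\tfrac14\big\|B_c^{1/2}JB_c^{1/2}\big\|_1. \]

\begin{theorem}\label{thm:bilinear}
Let $E>0$. Every network on the loop that implements $H_{AB}$, linear or not, satisfies
\begin{equation}
\sup\{\langle N\rangle_{\rho}:\langle\hat n\rangle_{\rho}\leq E\}\geq h(E). \label{eq:lower}
\end{equation}
So does every implementation in \cite[Theorem 1]{GP}, with the symplectic gain $\Sigma$ placed at either end of its line. Equality is attained by the network (\ref{eq:loop}), with linear couplings and $\nu$ channels per line. Moreover,
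\begin{equation}
h(E)=\min_{c\geq\|R\|}\big\{c(E+\tfrac{\nu}{2})-\gamma(c)\big\},\qquad \|R\|E\leq h(E)\leq\|R\|(E+\tfrac{\nu}{2}). \label{eq:h}
\end{equation}
\end{theorem}
\textbf{Proof:} Given a state $\rho$ and signs $s,t$, let $\rho_{st}$ be its image under the parity transformation $(x_A,x_B)\mapsto(sx_A,tx_B)$. The four states have the same mean number of quanta, and $\langle H_{AB}\rangle_{\rho_{st}}=st\langle H_{AB}\rangle_{\rho}$. The mean of $H_A$ does not depend on $t$, and that of $H_B$ does not depend on $s$. Hence, (\ref{eq:basic}) gives
\begin{equation}
\frac14\sum_{s,t}\langle N\rangle_{\rho_{st}}\geq\frac14\sum_{s,t}st\,\langle H_{AB}-H_A-H_B\rangle_{\rho_{st}}=\langle H_{AB}\rangle_{\rho}, \label{eq:average}
\end{equation}
which proves (\ref{eq:lower}).

Next, consider a loop of \cite{GP} with $\Sigma$ located at $B$. The two lines carry the input and output signals of $A$. Their complex amplitudes are $M\mp\frac12L_A$, where $L_A$ is the complex amplitude of $C_Ax_A$, and $M$ is linear in $x$. Thus, $N=2M^{\dag}M+\frac12L_A^{\dag}L_A$. Write $M=M'+M''$, with $M'$ linear in $x_A$ and $M''$ linear in $x_B$. By the solution of the loop equations in \cite{GP}, $M''$ is the complex amplitude of $b=(I-\Sigma)^{-1}C_Bx_B$, and \cite[Eq.~(18)]{GP} reads $H_{AB}=(C_Ax_A)^{\top}\mathbb{J}b=2\,\im(L_A^{\dag}M'')$. Averaging $N$ over the parity transformations removes the cross terms between $M'$ and $M''$, and leaves
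\[ 2M'^{\dag}M'+2\big(M''-\tfrac{\imath}{2}L_A\big)^{\dag}\big(M''-\tfrac{\imath}{2}L_A\big)+H_{AB}\geq H_{AB}. \]
So, the left side of (\ref{eq:average}) is again at least $\langle H_{AB}\rangle_{\rho}$. If $\Sigma$ is located at $A$, we argue in the same way at the ports of $B$, with $b=(I-\Sigma)^{-1}\Sigma C_Ax_A$ and $H_{AB}=(C_Bx_B)^{\top}\mathbb{J}b$.

For the construction, fix $c\geq\|R\|$. Choose a real orthogonal $O$ such that $OB_c^{1/2}JB_c^{1/2}O^{\top}=\bigl(\begin{smallmatrix}0&\omega\\-\omega&0\end{smallmatrix}\bigr)$, with $\omega=\diag(\omega_1,\ldots,\omega_{\nu})\geq0$. Let $T$ be the complex amplitude of $OB_c^{1/2}x$. Then, $[T_j,T_k^{\dag}]=\omega_j\delta_{jk}$, $[T_j,T_k]=0$, and $\gamma(c)=\frac12\sum_j\omega_j$, so that
\begin{equation}
c(\hat n+\tfrac{\nu}{2})-H_{AB}=\tfrac12x^{\top}B_cx=T^{\dag}T+\gamma(c). \label{eq:sos}
\end{equation}
Split $T=T_A+T_B$ into parts linear in $x_A$ and $x_B$. The odd and even parts of (\ref{eq:sos}) under $x_B\mapsto-x_B$ are
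\[ H_{AB}=-2\,\re(T_A^{\dag}T_B),\qquad T_A^{\dag}T_A+T_B^{\dag}T_B=c(\hat n+\tfrac{\nu}{2})-\gamma(c). \]
By (\ref{eq:loop}), the couplings $L_A=\sqrt2\,T_A$ and $L_B=-\imath\sqrt2\,T_B$ implement $H_{AB}$, with $N=c(\hat n+\frac{\nu}{2})-\gamma(c)$. In particular, $h(E)\leq c(E+\frac{\nu}{2})-\gamma(c)$.

It remains to find $c$ for which equality holds. First, $\gamma(c)$ is the infimum of the mean of $\frac12x^{\top}B_cx$. For $c>\|R\|$, all $\omega_j$ are positive, and the $T_j$ annihilate a common Gaussian vector. The case $c=\|R\|$ follows from (\ref{eq:sos}), the monotonicity of $B_c$, and the continuity of $\gamma$. Now, $h$ is finite on $[0,\infty)$, and it is concave because states can be mixed. So, it has a supporting line at $E>0$. That is, there are $c$ and $c'$ with $h(E)=cE+c'$, and $c\hat n+c'-H_{AB}\geq0$. Coherent states of large amplitude show that $c\geq\|R\|$. Taking the infimum of the mean gives $c'\geq c\nu/2-\gamma(c)$, which is the required equality. The vacuum gives $c'\geq0$, and hence $h(E)\geq\|R\|E$. The last bound in (\ref{eq:h}) follows by taking $c=\|R\|$. $\blacksquare$

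\medskip
The $m=\lceil\frac12\Rank(R)\rceil$ channels of \cite{GP} suffice to reach $h(E)$ up to a term independent of $E$. Indeed, let $R=Q_1\hat RQ_2^{\top}$ be a singular value decomposition with $\hat R$ of size $2m$. Take $\Sigma=-I$, $C_A=(2\hat R)^{1/2}Q_1^{\top}$, and $C_B=-\mathbb{J}(2\hat R)^{1/2}Q_2^{\top}$. Then, (\ref{eq:loop}) gives $H=H_{AB}$, and $N\leq\|R\|\hat n+\mathrm{const}$.

\section{Many-Body Hamiltonian Interactions with Minimum Power}
\label{sec:manybody}

In this section, the layout is arbitrary, and every $\hh_v$ is finite-dimensional. For a non-empty set $V_0\subseteq V$, let $P_{V_0}(H)$ be the infimum of $\|N\|$ over all networks that implement $H$ and have their sources in $V_0$. We write $P(H)=P_V(H)$ when there is no restriction on the sources.

A \emph{splitting} of $H$ is a family $K=(K_v)$ of operators on $\hh$ with $\sum_vK_v=H$, such that $K_v$ is a self-adjoint element of $\Alg_v$ for every $v\notin V_0$. A \emph{potential} is a family $X=(X_v)$ of self-adjoint operators $X_v\in\Alg_v'\otimes\mathbb{C}^{k\times k}$, for some $k\geq1$, such that
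\[ \|X_u-X_v\|\leq\ell_e\quad\text{for every line } e=(u,v). \]
Finally, we put $\delta_K(X)=\imath\sum_v(X_vK_v-K_v^{\dag}X_v)$.

\begin{theorem}\label{thm:duality}
For finite-level systems on any layout, and any non-empty $V_0\subseteq V$, every self-adjoint $H$ on $\hh$ is implemented by a network with its sources in $V_0$. Moreover,
\begin{equation}
P_{V_0}(H)=\inf_K\,\sup_X\|\delta_K(X)\|, \label{eq:duality}
\end{equation}
where $K$ ranges over the splittings of $H$, and $X$ over the potentials. For a single source $o$, this reads
\begin{equation}
P_{\{o\}}(H)=\inf_{\Hl}\,\sup_X\big\|[H-\Hl,X_o]\big\|. \label{eq:single}
\end{equation}
\end{theorem}

The proof uses the following description of what a single node can do. The commutator computation in it is that of Lindblad's dissipation function \cite{Lin}.

\begin{lemma}\label{lem:node}
Fix a node $v$. Let $U$ and $Y$ be columns of $m$ operators on $\hh$, and let $K$ be an operator on $\hh$. There exist parameters $(S_v,L_v,H_v)$ with
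\begin{equation}
Y=S_vU+L_v,\qquad K=H_v-\imath L_v^{\dag}M,\qquad\text{where } M=Y-\tfrac12L_v, \label{eq:node}
\end{equation}
if and only if
\begin{equation}
Y^{\dag}XY-U^{\dag}XU=\imath(XK-K^{\dag}X)\quad\text{for all } X\in\Alg_v'. \label{eq:balance}
\end{equation}
If (\ref{eq:balance}) holds with $K=K^{\dag}\in\Alg_v$, one can take $L_v=0$.
\end{lemma}
\textbf{Proof:} Assume (\ref{eq:node}). Then, $Y=M+\frac12L_v$ and $S_vU=M-\frac12L_v$. Since $X$ commutes with the parameters of the node, the left side of (\ref{eq:balance}) equals $XL_v^{\dag}M+M^{\dag}L_vX$, and so does the right side.

Conversely, assume (\ref{eq:balance}). For a linear map $\Phi$ on $\Alg_v'$, consider the expression
\[ \Phi(X_1^{\dag}X_2)-X_1^{\dag}\Phi(X_2)-\Phi(X_1^{\dag})X_2+X_1^{\dag}\Phi(I)X_2. \]
It equals $[X_1,U]^{\dag}[X_2,U]$ for $\Phi(X)=U^{\dag}XU$, and it vanishes for $\Phi(X)=\imath(XK-K^{\dag}X)$. Therefore,
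\[ [X_1,U]^{\dag}[X_2,U]=[X_1,Y]^{\dag}[X_2,Y]\quad\text{for all } X_1,X_2\in\Alg_v'. \]
So, the rule $[X,U]\psi\mapsto[X,Y]\psi$, for $X\in\Alg_v'$ and $\psi\in\hh$, defines an isometry between the spans of these vectors. The identity $X_1[X,U]=[X_1X,U]-[X_1,U]X$, and its analogue for $Y$, show that both spans are invariant under $\Alg_v'$, and that the isometry commutes with $\Alg_v'$. Write $\hh=\hh_v\otimes\mathfrak{k}$. Since $\Alg_v'$ is the full matrix algebra of $\mathfrak{k}$, the isometry has the form $W\otimes I_{\mathfrak{k}}$, where $W$ is an isometry between subspaces of $\mathbb{C}^m\otimes\hh_v$. We extend $W$ to a unitary $S_v$, and put $L_v=Y-S_vU$. Then, $[X,L_v]=0$ for all $X\in\Alg_v'$, so the entries of $L_v$ lie in $\Alg_v$.

Put $H_v=K+\imath L_v^{\dag}M$. The first part of the proof shows that (\ref{eq:balance}) also holds with $-\imath L_v^{\dag}M$ in place of $K$. Subtracting, we get $XH_v=H_v^{\dag}X$ for all $X\in\Alg_v'$. Taking $X=I$ shows that $H_v$ is self-adjoint, and then $H_v\in\Alg_v$.

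If $K=K^{\dag}\in\Alg_v$, the right side of (\ref{eq:balance}) vanishes. We then use the isometry $XU\psi\mapsto XY\psi$ instead, and obtain $Y=S_vU$ and $H_v=K$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:duality}:} \emph{Lower bound.} Given a network that implements $H$, put
\begin{equation}
M_v=Y_v-\tfrac12L_v,\qquad K_v=H_v-\imath L_v^{\dag}M_v. \label{eq:K}
\end{equation}
The $M_v$ form the column $F-\frac12L=\imath ZL$. Hence, $\sum_vK_v=H$ by (\ref{eq:H}), and $K$ is a splitting. The identity (\ref{eq:balance}) extends by linearity to $\Alg_v'\otimes\mathbb{C}^{k\times k}$. Summing it over the nodes, we find that, for every potential,
\[ \delta_K(X)=\sum_{e=(u,v)}F_e^{\dag}(X_u-X_v)F_e. \]
Thus, $-N\leq\delta_K(X)\leq N$, and $P_{V_0}(H)$ is at least the right side of (\ref{eq:duality}).

\emph{Construction of the fields.} Let $K$ be a splitting with $p=\sup_X\|\delta_K(X)\|<\infty$. Let $\mathcal{B}$ be the direct sum of copies of the matrix algebra of $\hh$, one for each line. For any family of operators $X_v\in\Alg_v'$, let $\nabla X\in\mathcal{B}$ have the component $(X_u-X_v)/\ell_e$ on the line $e=(u,v)$. The elements $tI+\nabla X$, with $t\in\mathbb{C}$, form a subspace $\mathcal{E}$ of $\mathcal{B}$ that contains $I$ and is closed under adjoints. We define
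\[ \Theta(tI+\nabla X)=ptI+\delta_K(X). \]
To see that $\Theta$ is well defined, suppose that $tI+\nabla X=0$. Adding the components of two opposite lines gives $t=0$. By connectedness, all $X_v$ are equal. They then commute with every $\Alg_v$, and equal a scalar. So, $\delta_K(X)$ is a multiple of $H-H^{\dag}=0$.

We claim that $\Theta$ is completely positive. A positive element of $\mathcal{E}\otimes\mathbb{C}^{k\times k}$ has the form $I\otimes T+\nabla X$, with $X_v\in\Alg_v'\otimes\mathbb{C}^{k\times k}$. Adding opposite components gives $T\geq0$. Then, $\nabla X$ is self-adjoint, and we may replace each $X_v$ by $\re X_v$. Positivity on both lines of an edge means that $\pm(X_u-X_v)\leq\ell_e\,I\otimes T$. Let $T_{\varepsilon}=I\otimes(T+\varepsilon I)$, with $\varepsilon>0$. The operators $T_{\varepsilon}^{-1/2}X_vT_{\varepsilon}^{-1/2}$ form a potential, and $T_{\varepsilon}$ commutes with the $K_v$. Hence, $\delta_K(X)\geq-pT_{\varepsilon}$, and the claim follows as $\varepsilon\to0$.

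Arveson's theorem \cite[Chapter 7]{Pau} states that a completely positive map from a unital, adjoint-closed subspace of a $C^*$-algebra into the operators on a Hilbert space has a completely positive extension to the whole algebra. We apply it to $\Theta$. By the Kraus representation \cite{Choi}, the extension has the form $(B_e)\mapsto\sum_e\ell_eF_e^{\dag}B_eF_e$, where each $F_e$ is a column of $(\dim\hh)^2$ operators. Evaluation at $I$ gives $F^{\dag}\Lambda F=pI$. Evaluation at $\nabla X$, for a family $X$ supported on one node $v$, gives (\ref{eq:balance}) for $U_v$, $Y_v$, and $K_v$. The columns $U_v$ and $Y_v$ have equal length, since lines come in opposite pairs. Lemma \ref{lem:node} now supplies a network, with sources in $V_0$, such that
\[ (I-S)F=L,\qquad H=\re\sum_vK_v=\sum_vH_v+\im(L^{\dag}F). \]

\emph{Well-posedness.} The matrix $I-S$ may be singular. Let $\Pi$ be the orthogonal projection onto its kernel. Since $S$ is unitary, $\Pi S=\Pi$, and so $\Pi L=0$. We replace $S$ by $S_{\phi}=Se^{\imath\phi\Lambda}$, which only adds phase shifts at the inputs of the nodes. For $\phi\neq0$, we have
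\[ I-S_{\phi}=(I-\Pi-\imath\phi\Pi)\,G_{\phi},\qquad G_{\phi}=(I-\Pi)(I-S_{\phi})+\Pi\,\frac{e^{\imath\phi\Lambda}-I}{\imath\phi}. \]
As $\phi\to0$, $G_{\phi}$ tends to $G_0=(I-S)+\Pi\Lambda$, whose two terms have orthogonal ranges. If $G_0f=0$, then $f=\Pi f$ and $\Pi\Lambda f=0$. This gives $\langle f,\Lambda f\rangle=0$, and so $f=0$. Hence, the modified network is well-posed for small $\phi\neq0$, and its fields $G_{\phi}^{-1}L$ tend to $F^0=G_0^{-1}L$.

The limit satisfies $(I-S)F^0=L$ and $\Pi\Lambda F^0=0$. So, the difference $D=F-F^0$ satisfies $D=\Pi D$, and therefore $L^{\dag}D=0$ and $D^{\dag}\Lambda F^0=0$. It follows that the Hamiltonians and flux operators of the modified networks satisfy
\begin{equation}
H^{\phi}\to H,\qquad N^{\phi}\to pI-D^{\dag}\Lambda D\leq pI. \label{eq:limit}
\end{equation}

\emph{Exactness.} Let $Q=\bigotimes_vQ_v$ be a product of self-adjoint unitaries, and let $t\geq0$. Fix a closed walk that starts in $V_0$ and visits every node, and lead a single channel along it. We let the channel be scattered by $Q_v$ at one of its passages through each node $v$. At the start, we add the phase factor $\pm\imath$ and the scalar coupling $\sqrt{2t}$. The round trip is $\pm\imath Q$, so this network is well-posed. It implements $2t\,\im(I\mp\imath Q)^{-1}=\pm tQ$, and its flux is $t$ times the length of the walk.

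Such products $Q$ span the self-adjoint operators on $\hh$. When networks are run in parallel on separate channels, their Hamiltonians add, and so do their flux operators. Hence, every self-adjoint $H'$ is implemented, with flux at most $C\|H'\|$, where $C$ does not depend on $H'$. We apply this to $H'=H-H^{\phi}$, and run the result in parallel with the modified network. By (\ref{eq:limit}), we obtain $P_{V_0}(H)\leq p$, which proves (\ref{eq:duality}).

Finally, let $V_0=\{o\}$. The nodes $v\neq o$ contribute nothing to $\delta_K(X)$, and $K_o=H-\sum_{v\neq o}K_v$ is self-adjoint. A local term at $o$ commutes with $X_o$. This gives (\ref{eq:single}). $\blacksquare$

\medskip
We now consider the \emph{star} layout, in which systems $1,\ldots,n$ are joined to a static node $0$ by edges of length $\frac12$. A passage from one system to another then has unit length. For a self-adjoint $\Gamma$ on $\hh\otimes\mathbb{C}^k$, let
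\[ \|\Gamma\|_L=2\max_{1\leq v\leq n}\,\min\big\{\|\Gamma-X\|:X=X^{\dag}\in\Alg_v'\otimes\mathbb{C}^{k\times k}\big\}, \]
and define
\[ w(H)=\sup_{k\geq1}\,\sup_{\|\Gamma\|_L\leq1}\|[H,\Gamma]\|,\qquad \bar w(H)=\inf_{\Hl}w(H-\Hl). \]
For $k=1$, $\|\cdot\|_L$ is the quantum Lipschitz constant, which is dual to the quantum Wasserstein norm $\|\cdot\|_{W_1}$ of order 1 \cite[Propositions 8 and 9]{DMTL}. In that case, the inner supremum equals $\max_{\rho}\|\imath[H,\rho]\|_{W_1}$, the largest speed at which $H$ moves a state. Thus, $w(H)$ is this speed in the presence of a reference system.

\begin{theorem}\label{thm:star}
For finite-level systems on the star layout, and every self-adjoint $H$,
\[ \tfrac13\,\bar w(H)\leq P(H)\leq P_{\{0\}}(H)=\bar w(H). \]
\end{theorem}
\textbf{Proof:} An operator $\Gamma$ is the component $X_0$ of a potential exactly when $\|\Gamma\|_L\leq1$. So, the equality is (\ref{eq:single}), and only the first inequality needs proof. Take a network that implements $H$, with $M_v$ and $K_v$ as in (\ref{eq:K}), and $\Hl=\sum_vH_v$. Every line enters or leaves exactly one system, so
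\[ N=\frac12\sum_{v=1}^n\big(U_v^{\dag}U_v+Y_v^{\dag}Y_v\big)=\sum_{v=1}^n\big(M_v^{\dag}M_v+\tfrac14L_v^{\dag}L_v\big). \]
The positive operators $L_v^{\dag}L_v$ act on different tensor factors, and therefore their norms add. Hence, $\sum_{v\geq1}\|L_v\|^2\leq4\|N\|$. Also, $\sum_{v\geq1}\|M_v\psi\|^2\leq\|N\|$ for every unit vector $\psi\in\hh\otimes\mathbb{C}^k$. For any potential, (\ref{eq:K}) gives
\[ \imath[X_0,H-\Hl]=\delta_K(X)+2\sum_{v=1}^n\re\big((X_0-X_v)L_v^{\dag}M_v\big). \]
Since $\|X_0-X_v\|\leq\frac12$, the mean of the right side in $\psi$ has modulus at most $\|N\|+\sum_{v\geq1}\|L_v\|\|M_v\psi\|$. By the Cauchy--Schwarz inequality, this is at most $3\|N\|$. $\blacksquare$

\medskip
We do not know the best constant in the first inequality. We next evaluate $w$ for the interaction $H_f=\sum_yf(y)|y\rangle\langle y|$ of $n$ qubits, where $f:\{0,1\}^n\to\{0,1\}$ is not constant.

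The adversary bound $\Adv(f)$ of \cite{HLS} is the maximum of $\|\Omega\|$ over the real symmetric matrices $\Omega$ such that $\Omega_{yz}=0$ when $f(y)=f(z)$, and $\|\Omega^{(v)}\|\leq1$ for all $v$. Here, $\Omega^{(v)}$ retains only the entries of $\Omega$ with $y_v\neq z_v$. By \cite{Rei09}, there exist real vectors $\xi_{yv}$ such that
\begin{equation}
\max_y\sum_v\|\xi_{yv}\|^2=\Adv(f),\qquad \sum_{v:\,y_v\neq z_v}\langle\xi_{yv},\xi_{zv}\rangle=1\ \text{ when } f(y)\neq f(z). \label{eq:adv}
\end{equation}
The bounded-error quantum query complexity of $f$ is $\Theta(\Adv(f))$ \cite{HLS,Rei11}.

\begin{corollary}\label{cor:boolean}
We have $w(H_f)=\frac12\Adv(f)$. On the star layout,
\[ \tfrac1{12}\big(\Adv(f)-1\big)\leq P(H_f)\leq\tfrac12\Adv(f). \]
\end{corollary}
\textbf{Proof:} Let $\Omega$ be optimal, and let $\sigma^y$ flip the qubits $v$ with $y_v=1$. With $n$ reference qubits, put
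\[ \Gamma=\frac12\sum_{y,z}\Omega_{yz}\,\sigma^y\sigma^z\otimes|y\rangle\langle z|. \]
The terms with $y_v=z_v$ act trivially on qubit $v$. Conjugation by the unitary $\sum_y\sigma^y\otimes|y\rangle\langle y|$ turns the sum of the others into $\frac12I\otimes\Omega^{(v)}$. So, $\|\Gamma\|_L\leq1$. The compression of $[H_f,\Gamma]$ to the span of the vectors $|y\rangle|y\rangle$ has entries $\frac12(2f(y)-1)\Omega_{yz}$, and norm $\frac12\Adv(f)$.

Conversely, put $a_{yv}=(-1)^{y_v+f(y)}\xi_{yv}\otimes|y_v,f(y)\rangle$, and $b_{zv}=\xi_{zv}\otimes|1-z_v,1-f(z)\rangle$. By (\ref{eq:adv}), $f(y)-f(z)=\sum_v(y_v-z_v)\langle a_{yv},b_{zv}\rangle$ for all $y,z$. Define $A_v|y\rangle=|y\rangle\otimes a_{yv}$ and $B_v|z\rangle=|z\rangle\otimes b_{zv}$, and let $\pi_v$ project qubit $v$ onto $|1\rangle$. Then,
\[ [H_f,\Gamma]=\sum_vA_v^{\dag}\big([\pi_v,\Gamma]\otimes I\big)B_v. \]
Both $\sum_vA_v^{\dag}A_v$ and $\sum_vB_v^{\dag}B_v$ have norm $\Adv(f)$. If $\Gamma=X_0$ for a potential $X$, then $[\pi_v,\Gamma]=[\pi_v-\frac12I,X_0-X_v]$ has norm at most $\frac12$. Hence, $w(H_f)=\frac12\Adv(f)$.

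To account for local terms, let $\osc(H)$ be the difference of the extreme eigenvalues of $H$. Taking $\Gamma=\re|\psi_+\rangle\langle\psi_-|$, with orthonormal extreme eigenvectors $\psi_{\pm}$, gives $w(H)\geq\frac12\osc(H)$ for every $H$. The estimate used for $\pi_v$ gives $w(\Hl)\leq\frac12\sum_v\osc(H_v)=\frac12\osc(\Hl)$. So, with $t=w(H_f-\Hl)$,
\[ \tfrac12\Adv(f)\leq t+\tfrac12\osc(\Hl)\leq t+\tfrac12\big(1+\osc(H_f-\Hl)\big)\leq2t+\tfrac12. \]
Thus, $\bar w(H_f)\geq\frac14(\Adv(f)-1)$, and Theorem \ref{thm:star} completes the proof. $\blacksquare$

\medskip
For instance, on the star, the parity of $n$ qubits needs flux $\Theta(n)$. The projection onto a single basis state, which generates a multiply controlled phase, needs $\Theta(\sqrt n)$. Both have norm 1, so for many systems the interaction energy no longer determines the flux.

\section{Illustrative Examples}
\label{sec:examples}

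\subsection{The Example of Grivopoulos and Petersen}

In \cite[Section 4]{GP}, we have $\nu=5$ and $\|R\|\approx22.909$. By (\ref{eq:h}), the least flux is $\|R\|E$ plus a term between $0$ and $58$. The parameters chosen there, which were not meant to save power, have $\Sigma=-\mathbb{J}$ and $\|C_B\|=\sqrt2\,\|R\|$. Take a coherent state with $E$ quanta, whose mean is zero at $A$ and lies along the leading singular vector of $C_B$ at $B$. Each line then has a mean amplitude of squared norm $\|R\|^2E$, so the flux is at least $2\|R\|^2E\approx1050E$. For large $E$, the choice described after Theorem \ref{thm:bilinear} lowers this by a factor of more than $45$, with the same two channels. No linear or non-linear loop covered by the theorem has a smaller slope.

\subsection{Two $d$-Level Systems}

Let $H$ be the operator that exchanges the states of two $d$-level systems on the loop. Then, $H=\frac1d(I+\sum_a\theta_a\otimes\theta_a)$, where the $d^2-1$ traceless self-adjoint matrices $\theta_a$ are orthonormal for the normalized trace.

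Suppose that the scattering is scalar, as in the constructions of \cite{GGP}. Then, $Z$ is a numerical matrix. Write $L=\lambda+\alpha\theta^A+\beta\theta^B$, where $\theta^A$ and $\theta^B$ are the columns of the $\theta_a$ at the two nodes, and $\lambda$, $\alpha$, $\beta$ have numerical entries. Summing the coefficients of $\theta_a\otimes\theta_a$ in (\ref{eq:H}) gives
\begin{align*}
d-\frac1d=2\,\re\,\tr(\alpha^{\dag}Z\beta)&\leq\|\alpha\|_2\|Z\beta\|_2+\|Z\alpha\|_2\|\beta\|_2\\
&\leq\tfrac14\|\alpha\|_2^2+\|Z\alpha\|_2^2+\tfrac14\|\beta\|_2^2+\|Z\beta\|_2^2\leq\frac{\tr N}{d^2}.
\end{align*}
So, scalar scattering needs $\|N\|\geq d-1/d$, whatever the number of channels.

With operator-valued scattering, flux 2 suffices. Use $d$ channels, with $S_A=I$, $L_B=0$, $H_A=H_B=0$, and $L_A=\sqrt2\,(|1\rangle\langle j|)_{j=1}^d$. Thus, emission moves the state of $A$ into the channel index. Let $\hat H$ be the exchange operator on $\mathbb{C}^d\otimes\hh_B$, so that $\hat HL_A=L_AH$, and take $S_B=\imath\hat H$. Then, $Y_A=(I-\imath\hat H)^{-1}L_A=\frac12L_A(I+\imath H)$. The network implements $\im(L_A^{\dag}Y_A)=H$, with $N=2Y_A^{\dag}Y_A=2I$.

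An improvement of order $d$ is the largest possible. Indeed, let $H=\sum_{i,j}|i\rangle\langle j|\otimes H_{ij}$ be any Hamiltonian of norm 1. In (\ref{eq:loop}), take $L_A=(|j\rangle\langle i|)_{i,j}$ and $L_B=(\imath H_{ij})_{i,j}$. This implements $H$, with $N=\frac12(dI+\tr_AH^2)\leq dI$. By scaling, and since local terms are free, scalar scattering achieves the flux $d\min_{\Hl}\|H-\Hl\|$ for every $H$. By (\ref{eq:basic}), this is at most $dP(H)$.

\subsection{A Planar Array}

Place $n=s^2$ qubits on the $s\times s$ square grid with edges of unit length, and allow a single source $o$. Let $H$ be the projection onto $|0\cdots0\rangle$. We show that
\[ P_{\{o\}}(H)=\Theta\big(\sqrt{n\log n}\big). \]
This is also the order of the running time of the search algorithm of \cite{Tul}, and the upper bound is an analogue of the electric network bound of \cite{Bel}. Both directions follow from (\ref{eq:single}).

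For the upper bound, let $X$ be a potential, and $\psi$ a unit vector in the range of $H\otimes I_k$. Let $\zeta_v(y)\in\mathbb{C}^k$ be the component of $X_v\psi$ along the basis state $|y\rangle$. If $y_v=1$, then $\zeta_v(y)=0$, because $X_v$ acts trivially on qubit $v$. So, for $y\neq0$, the function $v\mapsto\zeta_v(y)$ vanishes somewhere. Dirichlet's principle gives
\[ \|\zeta_o(y)\|^2\leq\mathcal{R}\sum_{\text{edges }\{u,v\}}\|\zeta_u(y)-\zeta_v(y)\|^2, \]
where $\mathcal{R}$ is the largest effective resistance between two nodes. For the grid, $\mathcal{R}=O(\log n)$ \cite{CRRST}. We sum over $y\neq0$, and use $\|(X_u-X_v)\psi\|\leq1$ on each of the at most $2n$ edges. This yields $\|[H,X_o]\|^2=\|(I-H)X_oH\|^2\leq2n\mathcal{R}$.

For the lower bound, put $g_v(z)=\ln(1+|z-v|_{\infty})$ for nodes $v,z$. If $u$ and $v$ are adjacent, and $|z-v|_{\infty}=j$, then $|g_u(z)-g_v(z)|\leq1/\max(1,j)$. At most $8j$ nodes lie at distance $j\geq1$ from $v$. Therefore,
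\[ \sum_z\big(g_u(z)-g_v(z)\big)^2\leq\kappa^2,\qquad\text{where } \kappa^2=1+8\sum_{j=1}^{s-1}\frac1j=O(\log n). \]
Let $\sigma_z$ flip qubit $z$, and let the $\chi_z$ be pairwise anticommuting self-adjoint unitaries on a reference system. Define
\[ X_v=\frac1{\kappa}\sum_{z\neq o}g_v(z)\,\sigma_z\otimes\chi_z. \]
The square of a real linear combination of the $\sigma_z\otimes\chi_z$ is the sum of the squared coefficients, times $I$. Since also $g_v(v)=0$, $X$ is a potential. For large $n$, at least half of the nodes are at distance $s/4$ or more from $o$. Hence, $X_o^2=t^2I$, with $t^2=\Omega(n\log n)$.

Write $H=|0\rangle\langle0|_o\otimes H'$. We have $H'X_oH'=0$, and so $\|[H',X_o]\|=\|X_oH'\|=t$. For any local Hamiltonian, $C=[\Hl,X_o]$ acts trivially on qubit $o$. Thus, $[H-\Hl,X_o]$ is block-diagonal with respect to that qubit, with blocks $[H',X_o]-C$ and $-C$. One of these has norm at least $t/2$, and (\ref{eq:single}) gives $P_{\{o\}}(H)\geq t/2$.

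\begin{thebibliography}{99}

\bibitem{NJD} H.~I. Nurdin, M.~R. James, and A.~C. Doherty, ``Network synthesis of linear dynamical quantum stochastic systems,'' \emph{SIAM J. Control Optim.}, vol.~48, pp.~2686--2718, 2009.

\bibitem{ZJ} G.~Zhang and M.~R. James, ``Direct and indirect couplings in coherent feedback control of linear quantum systems,'' \emph{IEEE Trans. Automat. Control}, vol.~56, pp.~1535--1550, 2011.

\bibitem{GP} S.~Grivopoulos and I.~R. Petersen, ``Implementation of bilinear Hamiltonian interactions between linear quantum stochastic systems via feedback,'' arXiv:1611.07110, 2016.

\bibitem{GGP} J.~E. Gough, S.~Grivopoulos, and I.~R. Petersen, ``Isolated loops in quantum feedback networks,'' arXiv:1705.09916, 2017.

\bibitem{KGTH} T.~M. Karg, B.~Gouraud, P.~Treutlein, and K.~Hammerer, ``Remote Hamiltonian interactions mediated by light,'' arXiv:1901.06891, 2019.

\bibitem{Karg} T.~M. Karg, B.~Gouraud, C.~T. Ngai, G.-L. Schmid, K.~Hammerer, and P.~Treutlein, ``Light-mediated strong coupling between a mechanical oscillator and atomic spins one meter apart,'' arXiv:2004.14424, 2020.

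\bibitem{NF} M.~N. Notarnicola and R.~Filip, ``Nonlocal continuous-variable gates by amplified optical connections,'' arXiv:2603.12866, 2026.

\bibitem{KT} D.~Kafri and J.~M. Taylor, ``A noise inequality for classical forces,'' arXiv:1311.4558, 2013.

\bibitem{DMTL} G.~De Palma, M.~Marvian, D.~Trevisan, and S.~Lloyd, ``The quantum Wasserstein distance of order 1,'' \emph{IEEE Trans. Inform. Theory}, vol.~67, pp.~6627--6643, 2021.

\bibitem{BY} A.~Belovs and D.~Yolcu, ``One-way ticket to Las Vegas and the quantum adversary,'' arXiv:2301.02003, 2023.

\bibitem{BJY} A.~Belovs, S.~Jeffery, and D.~Yolcu, ``Taming quantum time complexity,'' \emph{Quantum}, vol.~8, 1444, 2024.

\bibitem{LBKJL} L.~Li, K.~Bu, D.~E. Koh, A.~Jaffe, and S.~Lloyd, ``Wasserstein complexity of quantum circuits,'' arXiv:2208.06306, 2022.

\bibitem{GJ} J.~Gough and M.~R. James, ``Quantum feedback networks: Hamiltonian formulation,'' \emph{Commun. Math. Phys.}, vol.~287, pp.~1109--1132, 2009.

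\bibitem{Lin} G.~Lindblad, ``On the generators of quantum dynamical semigroups,'' \emph{Commun. Math. Phys.}, vol.~48, pp.~119--130, 1976.

\bibitem{Pau} V.~Paulsen, \emph{Completely Bounded Maps and Operator Algebras}. Cambridge University Press, 2002.

\bibitem{Choi} M.-D. Choi, ``Completely positive linear maps on complex matrices,'' \emph{Linear Algebra Appl.}, vol.~10, pp.~285--290, 1975.

\bibitem{HLS} P.~H{\o}yer, T.~Lee, and R.~\v{S}palek, ``Negative weights make adversaries stronger,'' in \emph{Proc. 39th ACM STOC}, pp.~526--535, 2007.

\bibitem{Rei09} B.~W. Reichardt, ``Span programs and quantum query complexity: The general adversary bound is nearly tight for every boolean function,'' arXiv:0904.2759, 2009.

\bibitem{Rei11} B.~W. Reichardt, ``Reflections for quantum query algorithms,'' in \emph{Proc. 22nd ACM-SIAM SODA}, pp.~560--569, 2011.

\bibitem{Tul} A.~Tulsi, ``Faster quantum-walk algorithm for the two-dimensional spatial search,'' \emph{Phys. Rev. A}, vol.~78, 012310, 2008.

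\bibitem{Bel} A.~Belovs, ``Quantum walks and electric networks,'' arXiv:1302.3143, 2013.

\bibitem{CRRST} A.~K. Chandra, P.~Raghavan, W.~L. Ruzzo, R.~Smolensky, and P.~Tiwari, ``The electrical resistance of a graph captures its commute and cover times,'' \emph{Comput. Complexity}, vol.~6, pp.~312--340, 1996.

\end{thebibliography}
\end{document}
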